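# A Short Proof of the Recursive Upper Bound on Linear Regions of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting linear regions is a standard way to measure the expressiveness of a ReLU network. Xie, Chen and Li (2020) improved the upper bound on this count by a recursion for activation histograms. In this work, we prove their recursion with one injection: the activation patterns that do not occur on the last neuron's hyperplane stay distinct when their last bit is erased. The proof covers arbitrary weights directly, with no reduction to non-parallel hyperplanes and no classification of regions. We also give short proofs of the sharp initial value and of the passage from layers to networks, so the whole bound is derived from the definitions.

## 1 Introduction

A deep network with rectified linear units (ReLU) computes a piecewise affine function. The more pieces an architecture can produce, the richer its class of functions. The exact maximum is unknown in general, so architectures are often compared through upper bounds.

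Xie et al. (2020) obtain such a bound from a recursion, an initial value and the matrix framework of Hinz & van de Geer (2019). The recursion is their main theorem. Theorems 1–3 below are their results, with their numbering. This paper contributes the following proofs.

- We prove the recursion for every admissible choice of initial data. The proof asks only whether a pattern occurs on one hyperplane.
- We obtain the sharp initial value by looking at two points of the input line.
- We derive the network bound and the comparison theorem from one backward recurrence. No cited result is needed in any of the proofs.

## 2 Related work and preliminaries

### 2.1 Related work

Pascanu et al. (2013) and Montúfar et al. (2014) use linear regions to compare deep and shallow networks. Serra et al. (2018) sharpen the upper bound with a backward recurrence that tracks the dimension of each region's image. Hinz & van de Geer (2019) express such bounds through histograms and matrices. Xie et al. (2020) then give the recursion and initial value studied here. Hinz (2021, Section 3.2) also proves both and works out the resulting histograms. These two papers are the closest earlier work. Related counts are studied in discrete geometry as levels in arrangements of halfspaces (Wesp, 2001; Wagner, 2006).

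The tools we use are old. Deleting a hyperplane and restricting to it goes back to Schläfli (1901). Erasing a bit and examining the collisions is the usual inductive proof of the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972). Theorem 2 is a form of the folklore bound on levels of half-lines. Appendix A.1.4 applies the recurrence of Serra et al. (2018) to general histograms.

### 2.2 Notations, definitions and properties

For $n\ge0$ and $m\ge1$, let $\mathrm{RL}(n,m)$ be the set of layers
$$h(x)=\big(\max\{\ell_1(x),0\},\dots,\max\{\ell_m(x),0\}\big),$$
where $\ell_1,\dots,\ell_m$ are affine functions on $\mathbb R^n$. Constant and repeated functions are allowed, and $\mathbb R^0$ is a point (see Appendix A.2.2).

**Definition 1.** Neuron $j$ is *active* at $x$ if $\ell_j(x)>0$, and *inactive* otherwise. The *pattern* at $x$ is the word $s\in\{0,1\}^m$ whose ones mark the active neurons. Its *weight* $|s|$ is its number of ones.

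The sets $\{\ell_j>0\}$ and $\{\ell_j\le0\}$ are convex, which gives the following property.

> **(C)** A neuron with the same state at two points keeps that state on the segment between them.

The remaining definitions follow Hinz & van de Geer (2019) and Xie et al. (2020).

**Definition 2.** A *histogram* is a finitely supported sequence $v=(v_0,v_1,\dots)$ of nonnegative integers. Its *tails* are $T_t(v)=\sum_{j\ge t}v_j$ for $t\in\mathbb Z$, with $v_j=0$ for $j<0$. We write $v\preceq w$ if $T_t(v)\le T_t(w)$ for all $t$. The histogram $e^j$ has a single $1$, at index $j$. The *activation histogram* $\mathcal H_{\rm a}(h)$ counts the distinct patterns of $h$ by weight.

**Definition 3.** Histograms $\gamma_{0,m},\dots,\gamma_{m,m}$ satisfy the *bound condition at width $m$* if

- (a) $\mathcal H_{\rm a}(h)\preceq\gamma_{n,m}$ for all $0\le n\le m$ and all $h\in\mathrm{RL}(n,m)$;
- (b) $\gamma_{0,m}\preceq\gamma_{1,m}\preceq\dots\preceq\gamma_{m,m}$.

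Let $\Gamma$ be the set of families that satisfy this condition at every width.

For $n>m$, put $\gamma_{n,m}=\gamma_{m,m}$. Condition (a) then holds for these $n$ too. Indeed, the patterns depend only on the image of $(\ell_1,\dots,\ell_m)$, and this affine subspace of $\mathbb R^m$ is also an affine image of $\mathbb R^m$.

A multilayer perceptron (MLP) applies layers $h_i\in\mathrm{RL}(n_{i-1},n_i)$ for $1\le i<L$, followed by an affine map. The inputs that share a joint pattern in all layers form a convex set on which the MLP is affine. We count these sets as its *linear regions*. Merging neighbours that carry the same affine map can only lower the count.

**Definition 4.** The clipping function is $\mathrm{cl}_d(v)=\sum_jv_je^{\min\{d,j\}}$. For $\gamma\in\Gamma$, let $A_i$ be the matrix with rows $0,\dots,n_i$ whose column $d$ is $\mathrm{cl}_{\min\{d,n_i\}}(\gamma_{d,n_i})$, for $0\le d\le n_{i-1}$. Put
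$$U(\gamma)=\|A_{L-1}\cdots A_1e^{n_0}\|_1 .$$

In the cited papers, $A_i$ is written $B^{(\gamma)}_{n_i}M_{n_{i-1},n_i}$.

**Proposition 1** (Hinz & van de Geer, 2019). *For every $\gamma\in\Gamma$, the MLP has at most $U(\gamma)$ linear regions.*

Appendix A.1.4 contains a proof.

## 3 Main results

### 3.1 The upper bound on the number of regions

The recursion uses one more operation on histograms.

**Definition 5.** The *downward move* is $\mathrm{dm}(v)=(0,v_0,v_1,\dots)$. Thus $T_t(\mathrm{dm}(v))=T_{t-1}(v)$.

**Theorem 1.** *Let $m\ge2$, and let $\gamma$ satisfy the bound condition at width $m-1$. Put $\gamma_{-1,m-1}=0$. Then*
$$\gamma_{n,m}=\gamma_{n-1,m-1}+\mathrm{dm}(\gamma_{n,m-1}),\qquad 0\le n\le m,\tag{1}$$
*satisfies the bound condition at width $m$. For each individual $n$, condition (a) on the left requires only condition (a) for the terms on the right.*

**Theorem 2.** *For $h\in\mathrm{RL}(1,m)$ and $0\le t\le m$,*
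$$T_t(\mathcal H_{\rm a}(h))\le 1+\min\{2(m-t),\,m\}.\tag{2}$$
*A single layer attains equality for all these $t$.*

The two theorems are proved in Appendices A.1.1 and A.1.2.

They define the family $\gamma^*$ of Xie et al. (2020). Take $\gamma^*_{0,m}=e^m$, let $\gamma^*_{1,m}$ be the activation histogram that attains equality in Eq. 2, and use Eq. 1 for $2\le n\le m$.

### 3.2 Comparison with other bounds

Write $\Phi_k(m)=\sum_{j=0}^k\binom mj$, which is $0$ for $k<0$. We set $\binom an=0$ for every integer $a<n$. The bound of Serra et al. (2018) corresponds to the family
$$\gamma^{\rm serra}_{n,m}=\sum_{j=0}^n\binom mj e^{m-j},\qquad 0\le n\le m,$$
whose tails are $T_{m-k}(\gamma^{\rm serra}_{n,m})=\Phi_{\min\{k,n\}}(m)$. The tails of $\gamma^*$ differ from these by at most one binomial term.

**Proposition 2.** *For $n,m\ge1$ and $k\in\mathbb Z$,*
$$T_{m-k}(\gamma^*_{n,m})=\begin{cases}\Phi_k(m),&k<n,\\[2pt] \Phi_n(m)-\dbinom{m-2(k-n+1)}{n},&k\ge n.\end{cases}\tag{3}$$
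*Consequently,*
$$\gamma^{\rm serra}_{n-1,m}\preceq\gamma^*_{n,m}\preceq\gamma^{\rm serra}_{n,m}\qquad(1\le n\le m),\tag{4}$$
*and both families belong to $\Gamma$.*

**Theorem 3.** *If $\gamma,\gamma'\in\Gamma$ and $\gamma_{n,m}\preceq\gamma'_{n,m}$ for all $n,m$, then $U(\gamma)\le U(\gamma')$.*

See Appendices A.1.3 and A.1.4 for the proofs. Together with Proposition 1, these statements give the bound of Xie et al. (2020) for every MLP:
$$\#\{\text{linear regions}\}\le U(\gamma^*)\le U(\gamma^{\rm serra}).$$

## 4 Discussion

Our proof of Theorem 1, like the earlier ones, deletes a neuron and restricts to its hyperplane. These operations are the two terms of Eq. 1. The saving comes from what is partitioned.

Xie et al. (2020) partition the regions of the first $m-1$ hyperplanes. Their argument has four steps:

1. Reduce to pairwise non-parallel hyperplanes, a reduction left to the reader.
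2. Sort the regions into cut, active-side and inactive-side classes, and relate the classes by two histogram identities.
3. Identify the histogram of the cut regions with that of an arrangement induced by their bordering hyperplanes.
4. Compare $\gamma$ at two different widths, which is not among the requirements of the bound condition.

We partition the patterns of the full layer into those that occur on the last hyperplane and those that do not. Erasing a bit bounds each part by one term of Eq. 1, and none of the four steps is needed. Degenerate layers require no separate treatment. This matters because restricting a layer to an affine subspace, as Proposition 1 does, can make it degenerate.

Hinz (2021), as outlined in his Section 3.2, also tracks which old regions are divided and which lie on the active side. For the initial value, he reduces to distinct breakpoints, then to configurations with an all-active region, and finally centres that region. Xie et al. instead compare lattice paths of activation counts. Our proof of Theorem 2 only counts the neurons that are inactive at one of two points.

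Eq. 3 also accounts for an experimental observation of Xie et al., that the improvement disappears for wide layers. For $1\le n\le m$, the tails $T_t$ of the two families differ exactly when $(m-n)/2+1\le t\le m-n$. Clipping at $n$ retains only the tails with $t\le n$. Hence the clipped histograms differ exactly when
$$n+2\le m\le 3n-2 .$$
Only columns $d\le n_0$ contribute to $U$, so the two network bounds agree when every hidden width is at least $3n_0-1$.

## 5 Conclusion

The recursion of Xie et al. (2020) follows from one injection, and its initial value follows from two endpoints. Both arguments rest on property (C). With Pascal's rule and one backward recurrence, they give a self-contained proof of the region bound for ReLU MLPs. We have not revisited that paper's separate propositions on pooling and skip connections.

## A Appendix

### A.1 Proofs

#### A.1.1 The proof of Theorem 1

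*Proof.* Fix $h\in\mathrm{RL}(n,m)$, and let $H$ be the boundary of the open set $\{\ell_m>0\}$. It is a hyperplane or empty, and the last neuron is inactive on it. We count the patterns of $h$ of weight at least $t$.

Those that occur on $H$ have the form $u0$, where $u$ is a pattern of the first $m-1$ neurons restricted to $H$. There are at most $T_t(\gamma_{n-1,m-1})$ of them.

The others stay distinct when the last bit is erased. Indeed, if $u0$ occurs at $x$ and $u1$ at $y$, then $[x,y]$ meets $H$, so $u0$ occurs on $H$ by (C). Erasing leaves patterns of the first $m-1$ neurons of weight at least $t-1$, so there are at most $T_{t-1}(\gamma_{n,m-1})$ of these.

Adding the two counts gives (a). Both terms of Eq. 1 are nondecreasing in $n$ under $\preceq$, which gives (b). ∎

#### A.1.2 The proof of Theorem 2

*Proof.* Put $k=m-t$. Choose one input for each pattern with at most $k$ inactive neurons; if there is no such pattern, the bound is trivial. Let $x$ and $y$ be the smallest and largest chosen inputs. By (C), a neuron changes state at most once on $[x,y]$, and only if it is inactive at $x$ or at $y$. There are at most $\min\{2k,m\}$ such neurons, so at most $1+\min\{2k,m\}$ patterns occur on $[x,y]$.

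For equality, take $\ell_j(x)=j+(-1)^jx$. All neurons are active at $0$. The odd ones turn off one at a time to the right, and the even ones to the left. The number of patterns with at most $k$ inactive neurons is therefore
$$1+\min\{k,\lceil m/2\rceil\}+\min\{k,\lfloor m/2\rfloor\}=1+\min\{2k,m\}.\qquad∎$$

#### A.1.3 The proof of Proposition 2

*Proof.* Let $F(n,m,k)$ be the right side of Eq. 3. For $n=1$, it equals $1+\min\{2k,m\}$ if $k\ge0$ and $0$ otherwise, as required. For all $n\ge m$, it equals $\Phi_k(m)$, so it respects the convention $\gamma_{n,m}=\gamma_{m,m}$. For $2\le n\le m$,
$$F(n,m,k)=F(n-1,m-1,k-1)+F(n,m-1,k),$$
because the three terms fall in the same case of Eq. 3, where Pascal's rule applies. This is Eq. 1 written in tails, so induction on $m$ proves Eq. 3.

The subtracted term in Eq. 3 lies between $0$ and $\binom mn$, which proves Eq. 4. Since $\gamma^*_{0,m}=\gamma^{\rm serra}_{0,m}$, Eq. 4 gives (b) for both families. Condition (a) for $\gamma^*$ is trivial for $n=0$, is Theorem 2 for $n=1$, and follows inductively from Theorem 1 for $n\ge2$. By Eq. 4, it also holds for $\gamma^{\rm serra}$. ∎

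#### A.1.4 The proof of Proposition 1 and Theorem 3

*Proof.* If $v\preceq w$, $0\le\varphi\le\psi$ and $\varphi$ is nondecreasing, then, with $\varphi(-1)=0$,
$$\sum_jv_j\varphi(j)=\sum_{t\ge0}T_t(v)\big(\varphi(t)-\varphi(t-1)\big)\le\sum_jw_j\varphi(j)\le\sum_jw_j\psi(j).\tag{5}$$

Define $R_L(d)=1$ and
$$R_i(d)=\sum_j(\gamma_{d,n_i})_j\,R_{i+1}\big(\min\{d,n_i,j\}\big).$$
For $d\le n_{i-1}$, this is the sum of column $d$ of $A_{L-1}\cdots A_i$, so $U(\gamma)=R_1(n_0)$. By downward induction on $i$, Eq. 5 and (b) show that $R_i(d)$ is nondecreasing in $d$ and does not decrease when $\gamma$ is replaced by $\gamma'$. This proves Theorem 3.

We claim that layers $i,\dots,L-1$ have at most $R_i(d)$ joint patterns on any affine subspace $V\subseteq\mathbb R^{n_{i-1}}$ of dimension at most $d$. For $i=L$ there is only the empty pattern. For $i<L$, write $V$ as an affine image of $\mathbb R^d$, so that $h_i|_V$ becomes a layer in $\mathrm{RL}(d,n_i)$. On the points of $V$ with pattern $s$, this layer agrees with an affine map that has at most $|s|$ nonzero coordinates. Their image thus lies in an affine subspace of dimension at most $\min\{d,n_i,|s|\}$. By induction, the number of joint patterns on $V$ is at most
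$$\sum_{s\text{ occurring on }V}R_{i+1}\big(\min\{d,n_i,|s|\}\big)\le R_i(d),$$
where the inequality uses (a) and Eq. 5. Taking $i=1$ and $V=\mathbb R^{n_0}$ proves Proposition 1. ∎

### A.2 Examples

#### A.2.1 An example of the partition

Take $\ell_1=x_1$, $\ell_2=x_2$ and $\ell_3=x_1+x_2$ on $\mathbb R^2$. The patterns $100$, $010$ and $000$ occur on $H$. The other patterns are $111$, $101$ and $011$, and their two-bit prefixes are distinct.

Here $H$ cuts only two quadrants but carries three patterns, although no two of the lines are parallel. So cut regions and patterns on $H$ need not correspond exactly. The proof in Appendix A.1.1 does not require them to.

#### A.2.2 An example of the convention in dimension zero

We treat $\mathbb R^0$ as a point at which all neurons may be active, so (a) requires $e^m\preceq\gamma_{0,m}$. This agrees with Hinz (2021) and with the matrices computed by Xie et al. (2020).

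The text of Xie et al. assigns the histogram $e^0$ to this case, but Eq. 1 cannot be used at $n=1$ under that reading. The values $\gamma_{0,1}=(1,0)$ and $\gamma_{1,1}=(1,1)$ would give $(1,1,1)$, which does not dominate the attainable histogram $(0,2,1)$. For $n\ge2$, the convention plays no role in the proof of Theorem 1.

#### A.2.3 An example of the closed formula

For $n=3$ and $m=6$, Eq. 3 gives the tails $1,7,22,38,42$ at $k=0,\dots,4$, and $42$ thereafter. Hence $\gamma^*_{3,6}=(0,0,4,16,15,6,1)$, in agreement with the table of Xie et al. (2020).
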